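\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The control cost for thick sets]{Beyond the squared logarithm in the cost of controlling the heat equation from thick sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known bound for the cost of null-controlling the heat equation on $\RR^d$ from a set of density $\gamma$ at scale $a$ behaves like $\exp(Ka^2\ln^2(1/\gamma)/T)$ for small $T$ and $\gamma$. It is derived from a spectral inequality that is sharp. We show that the exponent $2$ of the logarithm can nevertheless be lowered to $2-2/(d+2)$ for every thick set, with no periodicity or regularity assumed. It cannot be lowered beyond $2-2/d$. For $d=1$ we reach the optimal exponent $0$, while for $d\geq2$ the gap remains open. The improvement extends to fractional heat equations of order between $1$ and $2$ and, by reflection, to half-spaces, orthants, cubes, and certain sectors and triangles. It is false on the disc.
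\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec:intro}

Let $\Omega\subset\RR^d$ be open, and let $\Delta_\Omega$ be the Dirichlet or the Neumann Laplacian on $\Omega$. For $\alpha\in(1,2]$ define $H=(-\Delta_\Omega)^{\alpha/2}$ by functional calculus. Given $T>0$ and a measurable set $\omega\subset\Omega$, we study the system
\begin{equation}\label{eq:system}
 \partial_tu(t)+Hu(t)=\chi_\omega v(t),\quad 0<t<T,\qquad u(0)=u_0\in L^2(\Omega).
\end{equation}
The main case is the heat equation, $\alpha=2$. The \emph{control cost} $C_T$ is the smallest constant such that every $u_0$ can be steered to $u(T)=0$ by a control of norm at most $C_T\|u_0\|_{L^2(\Omega)}$ in $L^2((0,T)\times\omega)$. By duality, see, e.g., \cite[Section~2]{NTTV20}, it is also the smallest constant in the observability inequality
\begin{equation}\label{eq:obs}
 \|\ee^{-TH}u_0\|_{L^2(\Omega)}^2\leq C_T^2\int_0^T\|\ee^{-tH}u_0\|_{L^2(\omega)}^2\dd t\qquad\forall\,u_0\in L^2(\Omega).
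\end{equation}

For $\gamma\in(0,1]$ and $a>0$, a measurable set $S\subset\RR^d$ is called \emph{$(\gamma,a)$-thick} if
\[
 |S\cap(x+[0,a]^d)|\geq\gamma a^d\qquad\forall\,x\in\RR^d.
\]
A set with density $\gamma$ in all translates of a box with sides $a_1,\dots,a_d$ is $(2^{-d}\gamma,\max_ja_j)$-thick in this sense. Throughout, we write
\[
 L:=\ln(16/\gamma),\qquad \beta:=\frac1{\alpha-1}.
\]
Thus $\ln L\geq1$ and $\beta\geq1$, with $\beta=1$ for the heat equation.

Egidi and Veseli\'c \cite{EV18} and Wang, Wang, Zhang, and Zhang \cite{WWZZ19} proved that the heat equation on $\RR^d$ is null-controllable precisely from thick sets. The best available cost estimate is due to Naki\'c, T\"aufer, Tautenhahn, and Veseli\'c \cite{NTTV20}. With a constant $K=K(d,\alpha)$, it reads
\begin{equation}\label{eq:old}
 C_T\leq\frac1{\sqrt T}\exp\Bigl(KL+K\frac{(aL)^{1+\beta}}{T^\beta}\Bigr).
\end{equation}
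The same bound holds on cubes. Egidi and Seelmann \cite{ES19} transferred it by a reflection principle to half-spaces, orthants, and certain sectors and triangles. They suggested that flatness of the boundary is what makes the domain disappear from the estimate.

There are two reasons to expect that the power of $L$ in \eqref{eq:old} is optimal. First, \eqref{eq:old} is deduced from Kovrijkine's inequality \cite{Kov01},
\begin{equation}\label{eq:kov}
 \|f\|_{L^2(\RR^d)}\leq\ee^{KL(1+ak)}\|f\|_{L^2(S)}\qquad\text{if }\operatorname{supp}\hat f\subset\{|\xi|\leq k\},
\end{equation}
in which the product $Lak$ cannot be improved, see \cite[Example~1.8]{ES21}. Second, Laurent and L\'eautaud \cite{LL21} showed that the factor $\ln^2(1/\delta)/T$ does occur for control from a ball of radius $\delta$ on the sphere or at the centre of the disc. Our main result states that in Euclidean space this power is not attained.

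\begin{thm}\label{thm:main}
 Let $d\in\NN$, $\alpha\in(1,2]$, and $\sigma:=1-\frac1{d+2}$. There is $K=K(d,\alpha)$ such that, for every $(\gamma,a)$-thick set $S$ and every $T>0$, system \eqref{eq:system} on $\Omega=\RR^d$ with $\omega=S$ satisfies
 \begin{equation}\label{eq:main}
  C_T\leq\frac1{\sqrt T}\exp\Bigl(KL^{\sigma(1+\beta)}\Bigl(\frac{a^{1+\beta}}{T^\beta}+\ln L\Bigr)\Bigr).
 \end{equation}
 In particular, for the heat equation,
 \[
  C_T\leq\frac1{\sqrt T}\exp\Bigl(KL^{2-\frac2{d+2}}\Bigl(\frac{a^2}T+\ln L\Bigr)\Bigr).
 \]
\end{thm}

For $T\leq a^\alpha$ this saves a power of $L$ in the exponent of \eqref{eq:old}. For large $T$, the bound \eqref{eq:old} remains the better one. On the line, the density can be removed from the singular term altogether.

\begin{thm}\label{thm:line}
 Let $d=1$ and $\alpha=2$. There is a universal constant $K$ such that, for every $(\gamma,a)$-thick set $S$ and every $T>0$, system \eqref{eq:system} on $\Omega=\RR$ with $\omega=S$ satisfies
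 \begin{equation}\label{eq:line}
  C_T\leq\frac1{\sqrt T}\Bigl(\frac{16}\gamma\Bigr)^K\exp\Bigl(\frac{Ka^2}T\Bigr).
 \end{equation}
\end{thm}

A dimension count shows that $\sigma$ in Theorem~\ref{thm:main} cannot be replaced by a number below $1-1/d$, see Proposition~\ref{prop:lower}. The saving $1-\sigma$ is therefore asymptotically optimal as $d\to\infty$. We do not determine the optimal exponent for a fixed $d\geq2$, and we do not treat potentials.

Theorem~\ref{thm:main} cannot be obtained from a spectral inequality such as \eqref{eq:kov} alone. Indeed, the disc satisfies an inequality of the same form for small balls \cite[Theorem~1.15]{LL21} but violates \eqref{eq:main}, see Remark~\ref{rmk:disc}. We use dispersion instead. A solution that is small on $S$ during a time interval is also small there at complex times, and in the imaginary direction it solves a Schr\"odinger equation. After a Galilean boost the energy is still non-negative. Hence the restriction of the Schr\"odinger solution to any classical trajectory is, up to a phase, the boundary value of a bounded holomorphic function on a half-plane. Some trajectories may miss the control set, but we can average Jensen's inequality over parallel ones. This controls a wave packet at a price that does not grow with its frequency.

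That positivity of the energy restricts the vanishing of a wave function is an old observation, see, e.g., \cite{Heg98}. For periodic sets, the Schr\"odinger evolution and its eigenfunctions can be studied through Fourier series, see \cite{GMZ24,LY26} and the references therein. That tool is not available for general thick sets.

Section~\ref{sec:applications} transfers the two theorems to domains generated by reflections and compares them with lower bounds. Section~\ref{sec:abstract} contains the wave packet estimate, which holds for every convex $C^1$ symbol. The main theorems are proved in Section~\ref{sec:proof}, and Appendix~\ref{sec:appendix} supplies two estimates for entire functions.

\section{Applications}\label{sec:applications}

\subsection{Domains generated by reflections}

We first pass from the whole space to periodic functions.

\begin{lemma}\label{lem:torus}
 Let $S\subset\RR^d$ be $\ell\ZZ^d$-periodic, and suppose that \eqref{eq:obs} holds for $\Omega=\RR^d$ and $\omega=S$. Then it holds with the same constant on the torus $\RR^d/\ell\ZZ^d$.
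\end{lemma}

\begin{proof}
 It suffices to consider a trigonometric polynomial $u_0$. Let $u(t)$ be its evolution on the torus. Choose a Schwartz function $\varphi$ with $\|\varphi\|_{L^2}=1$ and compactly supported Fourier transform, and set $\varphi_n=n^{-d/2}\varphi(\cdot/n)$. Since $|\xi|^\alpha$ is continuous, we have $\ee^{-tH}(\varphi_nu_0)-\varphi_nu(t)\to0$ in $L^2(\RR^d)$, uniformly for $t\in[0,T]$. For every bounded periodic function $g$, the quantity $\|\varphi_ng\|_{L^2}^2$ tends to the mean of $|g|^2$. Apply \eqref{eq:obs} to $\varphi_nu_0$ and let $n\to\infty$.
\end{proof}

The reflection principle \cite[Theorem~1.1]{ES19} says the following. If a domain and its control set are symmetric in a hyperplane, then the control cost on either half is at most that on the whole domain, for Dirichlet as well as for Neumann conditions. It also holds for fractional powers \cite[Remark~4.2\,(a)]{ES19}.

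\begin{prop}\label{prop:domains}
 Let $S$ be $(\gamma,a)$-thick, and let $\Omega$ be one of the following domains:
 \begin{enumerate}[\upshape(a)]
  \item the half-space $(0,\infty)\times\RR^{d-1}$ or the orthant $(0,\infty)^d$;
  \item a cube $(0,\ell)^d$ with $\ell\geq a$;
  \item the sector $\{(x,y)\colon0<y<x\tan(\pi/2^n)\}$ with $n\geq2$;
  \item the triangle $\{(x,y)\colon0<y<x<\ell\}$ or its product with $(0,\ell)$, where $\ell\geq2\sqrt2\,a$.
 \end{enumerate}
 Then \eqref{eq:main} holds for system \eqref{eq:system} with $\omega=\Omega\cap S$ and Dirichlet or Neumann conditions. The constant $K$ depends only on $d$, $\alpha$, and, in case \textup{(c)}, on $n$. If $d=1$ and $\alpha=2$, then \eqref{eq:line} holds in cases \textup{(a)} and \textup{(b)}.
\end{prop}

\begin{proof}
 Changing $\gamma$ and $a$ by bounded factors only affects $K$. In case (b), reflect $\omega$ repeatedly in the faces of the cubes $\ell(j+[0,1]^d)$, $j\in\ZZ^d$. The resulting set is $2\ell\ZZ^d$-periodic. It is $(2^{-d}\gamma,2a)$-thick, because every cube of side $2a$ contains a cube of side $a$ lying in a single cell. Odd, respectively even, extension maps solutions on $\Omega$ to solutions on $\RR^d/2\ell\ZZ^d$ and multiplies both sides of \eqref{eq:obs} by $2^d$. The claim follows from Lemma~\ref{lem:torus} and Theorems~\ref{thm:main} and~\ref{thm:line}.

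 The domains in (a) and (c) unfold to the whole space by at most $d$, respectively $n+1$, reflections. Those in (d) unfold to a cube by one reflection. By \cite[Lemma~2.2]{ES19}, each reflection turns a thick set into a symmetric thick set. It reduces $\gamma$ by at most a dimensional factor and enlarges $a$ by at most the factor $2\sqrt2$. The reflection principle completes the proof.
\end{proof}

\subsection{Comparison with lower bounds}

The cost of fast controls is measured by
\[
 \fK(\Omega,\omega):=\limsup_{T\to0}T^\beta\ln C_T .
\]
On $\RR^d$ and on the domains of Proposition~\ref{prop:domains}, the above results give
\begin{equation}\label{eq:K}
 \fK(\Omega,\Omega\cap S)\leq K\bigl(aL^{1-\frac1{d+2}}\bigr)^{1+\beta}.
\end{equation}

\begin{rmk}[The shape of the domain matters]\label{rmk:disc}
 Let $\alpha=2$, let $\Omega$ be the unit disc with Dirichlet conditions, and let $S=a\ZZ^2+B(0,\delta)$ with $a=5/4$ and $\delta<1/4$. This set is $(\pi\delta^2/a^2,a)$-thick, the disc contains a square of side $a$, and $\Omega\cap S=B(0,\delta)$. By \cite[Theorem~1.2]{LL21}, there is $c>0$ with $\fK(\Omega,\Omega\cap S)\geq cL^2$ for small $\delta$. On any square of side at least $a$, every set with the same thickness parameters has $\fK\leq KL^{3/2}$. The flat domains of \cite{ES19} thus obey a strictly better law than the disc, a distinction that \eqref{eq:old} does not detect.
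\end{rmk}

The next statement limits any further improvement of \eqref{eq:K}. Its proof adapts the count of vanishing conditions used for toral eigenfunctions in \cite{Tau17} and \cite[Theorem~4.1]{GMZ24}.

\begin{prop}\label{prop:lower}
 Let $d\geq2$ and $\alpha\in(1,2]$. There are $c,\gamma_0>0$ such that for all $\gamma\leq\gamma_0$ and $a>0$ some $(\gamma,a)$-thick set $S$ satisfies $\fK(\RR^d,S)\geq c\,(aL^{1-1/d})^{1+\beta}$.
\end{prop}

\begin{proof}
 By scaling, let $a=1$. Take $S=\ZZ^d+B(0,\delta)$ with $|B(0,\delta)|=\gamma$, so that $L':=\ln(1/\delta)$ is comparable to $L$. By Lemma~\ref{lem:torus}, it suffices to bound the cost on $\RR^d/\ZZ^d$ from below. For a small $\varepsilon=\varepsilon(d)$ set
 \[
  R=\varepsilon(L')^{1-1/d},\qquad k=(R/T)^\beta,\qquad E=Tk^\alpha=kR,
 \]
 and let $M=\lceil12E\rceil$ and $N=\lceil6E/L'\rceil$. We take first $\delta$ and then $T$ small.

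 The span $V$ of the functions $\ee^{\ii\xi\cdot x}$ with $\xi\in2\pi\ZZ^d$ and $k/2\leq|\xi|\leq k$ has dimension at least $c_dk^d$. Consider the conditions
 \[
  \partial^\mu\Delta^lf(0)=0\qquad\text{for }|\mu|<N,\quad\mu_d\leq1,\quad l<M+N.
 \]
 Their number is at most $2N^{d-1}(M+N)\leq28\cdot7^{d-1}\varepsilon^dk^d<c_dk^d$, so some $f\in V$ of norm $1$ satisfies them. Since $\partial_d^2=\Delta-\sum_{j<d}\partial_j^2$, it follows that $\partial^\mu\Delta^lf(0)=0$ for all $|\mu|<N$ and $l<M$.

 For $t\geq0$, the function $\lambda\mapsto\exp(-t\lambda^{\alpha/2})$ is holomorphic and bounded by $1$ on $\Re\lambda>0$. Its Taylor polynomial $p_t$ of degree $M-1$ at $k^2$ therefore approximates it on $[k^2/4,k^2]$ within $4(3/4)^M\leq4\ee^{-3E}$. The function $g=p_t(-\Delta)f\in V$ has norm at most $2$ and vanishes to order $N$ at the origin. Hence
 \[
  |g(x)|\leq Ck^{d/2}(\ee k\delta/N)^N\leq Ck^{d/2}\delta^{N/2}\leq Ck^{d/2}\ee^{-3E}\qquad\text{for }|x|\leq\delta,
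 \]
 where we used $\ee k/N\leq\ee L'/(6R)\leq\delta^{-1/2}$. Consequently, $\|\ee^{-tH}f\|_{L^2(B(0,\delta))}\leq Ck^{d/2}\ee^{-3E}$ for all $t$, whereas $\|\ee^{-TH}f\|_{L^2}\geq\ee^{-E}$. For small $T$ this gives $\ln C_T\geq E=R^{1+\beta}T^{-\beta}$.
\end{proof}

\begin{rmk}
 (a) Let $\alpha=2$ and $d\geq2$, and let $a\to0$ with $\gamma=\exp(-a^{-\mu})$. The bound \eqref{eq:old} gives $\fK\to0$ if $\mu<1$. By \eqref{eq:K}, the same holds for all $\mu<1+\frac1{d+1}$, which includes super-exponentially small densities. By Proposition~\ref{prop:lower}, $\fK$ may tend to infinity if $\mu>1+\frac1{d-1}$.

 (b) The estimate \eqref{eq:line} is optimal up to the value of $K$. Indeed, apply Lemma~\ref{lem:torus} to $S=a\ZZ+[0,\gamma a]$ with $\gamma\leq1/2$. Constant functions give $C_T\geq(\gamma T)^{-1/2}$, and Miller's lower bound \cite{Mil04} gives $\fK\geq a^2/64$.
\end{rmk}

\section{Abstract result}\label{sec:abstract}

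From now on, $\|\cdot\|$ and $\|\cdot\|_Z$ are the norms of $L^2(\RR^d)$ and $L^2(Z)$, and $D=-\ii\nabla$. We write $\cB$ for the space of functions in $L^2(\RR^d)$ with compactly supported Fourier transform, and $\cQ_\rho$ for the family of cubes $\rho(j+[0,1]^d)$, $j\in\ZZ^d$. We set $b:=6\sqrt d$. In this section, $C$ denotes constants that depend only on $d$.

The following two consequences of a lemma of Kovrijkine are proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:entire}
 Let $g\in\cB$ and $\rho>0$.
 \begin{enumerate}[\upshape(a)]
  \item Let $S$ be measurable, and let $Z$ be a union of cubes $Q\in\cQ_\rho$ with $|S\cap Q|\geq\gamma|Q|$. Then
  \[
   \|g\|_Z\leq C\|g\|_S^{\vartheta}\,\|\ee^{b\rho|D|}g\|^{1-\vartheta},
  \]
  where $\vartheta=\vartheta(d,\gamma)\in(0,1)$ satisfies $1/\vartheta\leq CL$.
  \item With some $\vartheta_0=\vartheta_0(d)\in(0,1)$ one has
  \[
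   \|g\|\leq C\biggl(\sum_{Q\in\cQ_\rho}|Q|\exp\Bigl(\frac1{|Q|}\int_Q\ln|g|^2\Bigr)\biggr)^{\vartheta_0/2}\|\ee^{b\rho|D|}g\|^{1-\vartheta_0}.
  \]
 \end{enumerate}
\end{lemma}

Let $m\in C^1(\RR^d)$ be real-valued and convex. For $\xi\in\RR^d$, the energy in the frame moving with the group velocity $\nabla m(\xi)$ is
\[
 m_\xi(\eta):=m(\eta)-m(\xi)-\nabla m(\xi)\cdot(\eta-\xi)\geq0.
\]
For the symbols of interest, the multiplier $\ee^{-Tm_\xi(D)}$ selects the frequencies near $\xi$. The main result of this section bounds this part of a function by an observation of its unitary evolution.

\begin{thm}\label{thm:abstract}
 Let $Z$ be $(\nu,a)$-thick, $T>0$, and $0<\varepsilon\leq1$. Suppose that $f\in\cB$ satisfies $\|f\|=1$ and
 \[
  \|\ee^{-\ii sm(D)}f\|_Z\leq\varepsilon\qquad\text{for }|s|\leq T.
 \]
 Then, for every $\xi\in\RR^d$,
 \[
  \|\ee^{-Tm_\xi(D)}f\|\leq C\ee^{A(\xi)}\varepsilon^{\nu\vartheta_0/2},\qquad A(\xi):=\sup_{\eta\in\RR^d}\bigl(ba|\eta-\xi|-Tm_\xi(\eta)\bigr).
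 \]
\end{thm}

\begin{proof}
 For $y\in\RR^d$ and $\Re\tau\geq0$ set
 \[
  G(\tau,y):=(2\pi)^{-d/2}\int_{\RR^d}\ee^{\ii y\cdot\eta-\tau m_\xi(\eta)}\hat f(\eta)\dd\eta .
 \]
 Then $G(T,\cdot)=\ee^{-Tm_\xi(D)}f$, and on the imaginary axis
 \begin{equation}\label{eq:ray}
  |G(\ii s,y)|=\bigl|(\ee^{-\ii sm(D)}f)(y+s\nabla m(\xi))\bigr|.
 \end{equation}
 Since $m_\xi\geq0$ and $\hat f\in L^1$, the function $G$ is bounded and continuous, and it is holomorphic in $\tau$ for $\Re\tau>0$. Jensen's inequality for the half-plane \cite[Section~II.4]{Gar07} gives
 \begin{equation}\label{eq:jensen}
  \ln|G(T,y)|^2\leq\int_\RR\ln|G(\ii s,y)|^2\,P(s)\dd s,\qquad P(s):=\frac T{\pi(T^2+s^2)}.
 \end{equation}

 Consider the set
 \[
  \Gamma:=\{(s,y)\colon|s|\leq T,\ y+s\nabla m(\xi)\in Z\},
 \]
 and let $W=\varepsilon^{-2}$ on $\Gamma$ and $W=1$ elsewhere. By \eqref{eq:ray}, unitarity, and the hypothesis,
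 \begin{equation}\label{eq:weighted}
  \int_{\RR^d}W(s,y)|G(\ii s,y)|^2\dd y\leq2\qquad\forall\,s\in\RR.
 \end{equation}
 For $Q\in\cQ_a$, let $\mu_Q$ be the probability measure $|Q|^{-1}P(s)\dd s\dd y$ on $\RR\times Q$. Every translate of $Z$ has density at least $\nu$ in $Q$, and $\int_{-T}^TP=1/2$. Hence $\mu_Q(\Gamma)\geq\nu/2$. Averaging \eqref{eq:jensen} over $Q$ and using the concavity of the logarithm, we obtain
 \begin{align*}
  \frac1{|Q|}\int_Q\ln|G(T,y)|^2\dd y
  &\leq\int\ln\bigl(W|G(\ii s,y)|^2\bigr)\dd\mu_Q+2\mu_Q(\Gamma)\ln\varepsilon\\
  &\leq\ln\int W|G(\ii s,y)|^2\dd\mu_Q+\nu\ln\varepsilon.
 \end{align*}
 Together with \eqref{eq:weighted}, this shows that
 \[
  \sum_{Q\in\cQ_a}|Q|\exp\Bigl(\frac1{|Q|}\int_Q\ln|G(T,y)|^2\dd y\Bigr)\leq2\varepsilon^\nu.
 \]
 Finally, the function $g(y)=\ee^{-\ii\xi\cdot y}G(T,y)$ belongs to $\cB$ and satisfies $\|\ee^{ba|D|}g\|\leq\ee^{A(\xi)}$ by Plancherel's theorem. Since $A(\xi)\geq0$, Lemma~\ref{lem:entire}\,(b) with $\rho=a$ proves the claim.
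\end{proof}

\begin{rmk}
 For $m(\eta)=|\eta|^2$ we have $A(\xi)=b^2a^2/(4T)$ for every $\xi$. The price of this uniformity is that the H\"older exponent is proportional to the density $\nu$. We therefore apply Theorem~\ref{thm:abstract} not to $S$ itself but to an intermediate set $Z$ of much larger density, which is reached from $S$ by Lemma~\ref{lem:entire}\,(a).
\end{rmk}

\section{Proof of the main theorems}\label{sec:proof}

The quantity $\sqrt T\,C_T$ does not change if $(S,T)$ is replaced by $(S/a,T/a^\alpha)$. We may therefore assume that $S$ is $(\gamma,1)$-thick. In this section, $H=|D|^\alpha$ on $L^2(\RR^d)$, and the constants $C,c>0$ depend only on $d$ and $\alpha$.

We begin with a dynamical version of \eqref{eq:kov}. The number $R$ below is, up to a constant, the distance that the fastest wave packets travel in time $T$.

\begin{prop}\label{prop:dynamic}
 Let $k,T>0$ be such that $E:=Tk^\alpha\geq1$ and $R:=Tk^{\alpha-1}\geq1$. Then, for every $q\in\NN$ and every $f\in L^2(\RR^d)$ with $\operatorname{supp}\hat f\subset\{|\xi|\leq k\}$,
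 \[
  \|f\|\leq\exp\Bigl(CL\Bigl(\frac kq+q^d\Bigl(\frac kR+\ln(2E)\Bigr)\Bigr)\Bigr)\sup_{|s|\leq T}\|\ee^{-\ii sH}f\|_S.
 \]
\end{prop}

\begin{proof}
 Let $\|f\|=1$. Each cube of $\cQ_1$ contains a cube $Q\in\cQ_{1/q}$ with $|S\cap Q|\geq\gamma|Q|$. Choose one in each, and let $Z$ be their union. Then $Z$ is $((2q)^{-d},2)$-thick. Set
 \[
  \varepsilon_Z:=\sup_{|s|\leq T}\|\ee^{-\ii sH}f\|_Z,\qquad\varepsilon_S:=\sup_{|s|\leq T}\|\ee^{-\ii sH}f\|_S.
 \]
 Both numbers lie in $(0,1]$ since $f$ is analytic. Lemma~\ref{lem:entire}\,(a) gives $\varepsilon_Z\leq C\ee^{bk/q}\varepsilon_S^\vartheta$, so that
 \begin{equation}\label{eq:StoZ}
  \ln(1/\varepsilon_S)\leq CL\bigl(1+k/q+\ln(1/\varepsilon_Z)\bigr).
 \end{equation}

 We now apply Theorem~\ref{thm:abstract} with $m(\eta)=|\eta|^\alpha$ and $a=2$. The gradient of $m$ is H\"older continuous of order $\alpha-1$. Its Hessian at $\eta\neq0$ is at least $\alpha(\alpha-1)|\eta|^{\alpha-2}$ times the identity. For $|\xi|\leq k$ and $r=|\eta-\xi|$, Taylor's formula thus yields
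 \begin{equation}\label{eq:bregman}
  c(k+r)^{\alpha-2}r^2\leq m_\xi(\eta)\leq Cr^\alpha.
 \end{equation}
 Distinguishing the cases $r\leq k$ and $r\geq k$, we find
 \[
  A(\xi)\leq\max\Bigl\{\sup_{r\geq0}\Bigl(2br-\frac{cRr^2}k\Bigr),\ \sup_{r\geq0}(2br-cTr^\alpha)\Bigr\}\leq\frac{Ck}R,
 \]
 because the second supremum equals $CT^{-\beta}=CkR^{-\beta}$ and $\beta\geq1$.

 The ball $\{|\xi|\leq k\}$ is covered by at most $3^dE^{d/\alpha}$ balls of radius $T^{-1/\alpha}$ centred in it. By the upper bound in \eqref{eq:bregman}, one of the centres $\xi$ satisfies $\|\ee^{-Tm_\xi(D)}f\|^2\geq cE^{-d/\alpha}$. For this $\xi$, Theorem~\ref{thm:abstract} gives
 \[
  \ln(1/\varepsilon_Z)\leq Cq^d\bigl(k/R+\ln(2E)\bigr).
 \]
 Inserting this into \eqref{eq:StoZ} completes the proof.
\end{proof}

For $u_0\in L^2(\RR^d)$ with $\|u_0\|=1$ we write
\[
 u(\tau):=\ee^{-\tau H}u_0\quad(\Re\tau\geq0),\qquad O_T:=\Bigl(\frac1T\int_0^T\|u(t)\|_S^2\dd t\Bigr)^{1/2}\leq1.
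\]
The next lemma carries the observation to complex times.

\begin{lemma}\label{lem:complex}
 There is a universal $\vartheta_1\in(0,1)$ such that $\|u(\tau)\|_S\leq16\,O_T^{\vartheta_1}$ whenever $T/2\leq\Re\tau\leq3T/2$ and $|\Im\tau|\leq T$.
\end{lemma}

\begin{proof}
 The $L^2(S)$-valued function $w(\tau)=T^{-1}\int_{T/2}^\tau u(z)|_S\dd z$ is holomorphic on the rectangle $U=\{0<\Re\tau<3T,\ |\Im\tau|<3T\}$. Its norm is at most $4$ on $U$ and at most $O_T$ on the segment $[T/2,T]$. On the compact set $\{T/4\leq\Re\tau\leq7T/4,\ |\Im\tau|\leq5T/4\}$, the harmonic measure of this segment in $U\setminus[T/2,T]$ is bounded below by some $\vartheta_1\in(0,1)$, which by scaling does not depend on $T$. As $\ln\|w\|_S$ is subharmonic, the two-constants theorem gives $\|w\|_S\leq4O_T^{\vartheta_1}$ on that set. Now apply Cauchy's estimate on circles of radius $T/4$ to $u|_S=Tw'$.
\end{proof}

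The last ingredient is a version of Miller's telescoping argument \cite{Mil10}.

\begin{lemma}\label{lem:telescope}
 Let $E_*(T)=\Lambda_1T^{-\beta}+\Lambda_2$ with $\Lambda_1\geq0$ and $\Lambda_2\geq9$. Suppose that
 \begin{equation}\label{eq:step}
  \|u(T)\|\leq\ee^EO_T^{\vartheta_1}+\ee^{-E/3}
 \end{equation}
 for all $T>0$, all $E\geq E_*(T)$, and all $u_0$ of norm $1$. Then $C_T\leq T^{-1/2}\ee^{CE_*(T)}$ for all $T>0$.
\end{lemma}

\begin{proof}
 We have $O_T^{\vartheta_1}\leq\ee^{-2E}+\ee^{2E/\vartheta_1}O_T$ and $\ee^{-E}+\ee^{-E/3}\leq\ee^{-E/4}$. With $p:=1+2/\vartheta_1$, inequality \eqref{eq:step} thus implies that
 \[
  \|u(T)\|\leq\ee^{pE}O_T+\ee^{-E/4}\|u_0\|.
 \]
 This estimate is homogeneous, so it holds for initial data of any norm. Set
 \[
  r=1+\frac1{4(p+1)},\quad t_j=r^{-j/\beta}T,\quad\ell_j=t_j-t_{j+1},\quad E_j=r^jE_*(\ell_0).
 \]
 Then $E_j\geq E_*(\ell_j)$. We apply the estimate on $(t_{j+1},t_j)$ and obtain
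 \[
  \|u(t_j)\|\leq\ee^{pE_j}(T/\ell_j)^{1/2}O_T+\ee^{-E_j/4}\|u(t_{j+1})\|.
 \]
 Since $\frac14\sum_{i<j}E_i=(p+1)(E_j-E_0)$, iteration yields
 \[
  \|u(T)\|\leq\ee^{(p+1)E_0}O_T\sum_{j\geq0}\ee^{-E_j}(T/\ell_j)^{1/2}\leq C\ee^{(p+1)E_0}O_T.
 \]
 Here we used that $E_j\geq r^j$ and $T/\ell_j\leq Cr^{j/\beta}$. In view of $E_0\leq CE_*(T)$, this is \eqref{eq:obs} with the claimed constant.
\end{proof}

In the two remaining proofs, given $T$ and $E$, we set $k:=(E/T)^{1/\alpha}$ and denote by $\Pi$ the projection onto the frequencies $|\xi|\leq k$. Then
\begin{equation}\label{eq:tail}
 \|u(\tau)-\Pi u(\tau)\|\leq\ee^{-E\Re\tau/T}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 We verify \eqref{eq:step} for
 \[
  E\geq E_*(T):=K_0^{1+\beta}L^{\sigma(1+\beta)}(T^{-\beta}+\ln L)
 \]
 with a large constant $K_0=K_0(d,\alpha)$. The number $R=Tk^{\alpha-1}$ satisfies $k=E/R$ and $R^{1+\beta}=ET^\beta$. Hence
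 \begin{equation}\label{eq:RE}
  R\geq K_0L^\sigma\qquad\text{and}\qquad E\geq K_0L^{2\sigma}\ln L.
 \end{equation}
 Choose $q=\lceil L^{1/(d+2)}\rceil$, so that $L/q\leq L^\sigma$ and $Lq^d\leq2^dL^{2\sigma}$. By \eqref{eq:RE}, and since $\ln(2E)/E$ decreases for $E\geq2$, the exponent in Proposition~\ref{prop:dynamic} is at most
 \[
  CE\Bigl(\frac{L^\sigma}R+\frac{L^{2\sigma}}{R^2}+\frac{L^{2\sigma}\ln(2E)}E\Bigr)\leq CE\Bigl(\frac1{K_0}+\frac1{K_0^2}+\frac{3+\ln(2K_0)}{K_0}\Bigr).
 \]
 This is at most $E/2$ if $K_0$ is large.

 We apply that proposition to $f=\Pi u(T)$, for which $\ee^{-\ii sH}f=\Pi u(T+\ii s)$. By \eqref{eq:tail} and Lemma~\ref{lem:complex},
 \[
  \|u(T)\|\leq\|f\|+\ee^{-E}\leq\ee^{E/2}\bigl(16\,O_T^{\vartheta_1}+\ee^{-E}\bigr)+\ee^{-E}.
 \]
 For large $K_0$ this implies \eqref{eq:step}, and Lemma~\ref{lem:telescope} gives \eqref{eq:main}.
\end{proof}

On the line, Proposition~\ref{prop:dynamic} can be replaced by a direct reconstruction of the solution from two nearby points of $S$.

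\begin{proof}[Proof of Theorem~\ref{thm:line}]
 We verify \eqref{eq:step} for $E\geq E_*(T):=K_0(T^{-1}+L)$ with a large universal constant $K_0$. Here $E=Tk^2$. Let $f=\Pi u(T)$, and consider the continuous function
 \[
  F:=\sum_{n\geq0}(2k)^{-2n}|D^{2n}f|.
 \]
 We have $D^{2n}f=(-\partial_\tau)^n\Pi u(\tau)|_{\tau=T}$. Cauchy's estimate on the circle $|\tau-T|=T/2$, Lemma~\ref{lem:complex}, and \eqref{eq:tail} give
 \[
  (2k)^{-2n}\|D^{2n}f\|_S\leq\frac{n!}{(2E)^n}\bigl(16\,O_T^{\vartheta_1}+\ee^{-E/2}\bigr).
 \]
 We use this for $n\leq E$, and the bound $\|D^{2n}f\|\leq k^{2n}$ for $n>E$. This leads to
 \begin{equation}\label{eq:F}
  \|F\|_S\leq32\,O_T^{\vartheta_1}+4\ee^{-E/2}.
 \end{equation}

 Set $w=1/\lceil2k\rceil$. Each interval $[j,j+1]$, $j\in\ZZ$, contains an interval $I_j$ of length $w$ with $|S\cap I_j|\geq\gamma w$. By Chebyshev's inequality, the bound $F^2\leq2\|F\|_{S\cap I_j}^2/(\gamma w)$ holds on a subset of $I_j$ of measure at least $\gamma w/2$. In particular, it holds at two points $x,x+\ell\in I_j$ with $\gamma w/3\leq\ell\leq w$. Observe that, for $0<|\xi|\leq k$,
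 \[
  \ee^{\ii y\xi}=\frac{\sin((\ell-y)\xi)}{\sin(\ell\xi)}+\ee^{\ii\ell\xi}\,\frac{\sin(y\xi)}{\sin(\ell\xi)}.
 \]
 Let $x+y\in[j,j+1]$, so that $|y|\leq1$ and $|\ell-y|\leq1$. As $2k\ell\leq1$, both quotients extend to even holomorphic functions of $\xi$ on the disc $|\xi|\leq2k$, where they are bounded by $2\ee^{2k}/\ell$. Expanding them in powers of $\xi^2$ and integrating against $\ee^{\ii x\xi}\hat f(\xi)$, we get
 \[
  |f(x+y)|\leq\frac{2\ee^{2k}}\ell\bigl(F(x)+F(x+\ell)\bigr)\leq C(\gamma w)^{-3/2}\ee^{2k}\|F\|_{S\cap I_j}.
 \]
 We square and sum over $j$. Since $1/w\leq\ee^{2k}$, $k\leq E/\sqrt{K_0}$, and $L\leq E/K_0$, we obtain for large $K_0$ that
 \[
  \|f\|\leq C\ee^{3L/2+5k}\|F\|_S\leq\ee^{E/10}\|F\|_S.
 \]
 With \eqref{eq:F} and \eqref{eq:tail}, this gives $\|u(T)\|\leq32\ee^{E/10}O_T^{\vartheta_1}+5\ee^{-2E/5}$. Hence \eqref{eq:step} holds, and Lemma~\ref{lem:telescope} yields \eqref{eq:line}.
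\end{proof}

\appendix

\section{Two estimates for entire functions}\label{sec:appendix}

We use the following form of \cite[Lemma~1]{Kov01}. There is a universal constant $C_0\geq1$ such that, if $\Phi$ is holomorphic on $\{|w|<5\}$ with $|\Phi(0)|\geq1$ and $J\subset[0,1]$ has positive measure, then
\begin{equation}\label{eq:kovlemma}
 \sup_{[0,1]}|\Phi|\leq\Bigl(\frac{C_0}{|J|}\Bigr)^{C_0\ln M_\Phi}\sup_J|\Phi|,\qquad M_\Phi:=\max_{|w|\leq4}|\Phi(w)|.
\end{equation}
The reduction to one variable below is also taken from Kovrijkine's paper.

\begin{proof}[Proof of Lemma~\ref{lem:entire}]
 We may assume $g\neq0$, and we regard $g$ as an entire function on $\CC^d$. For $Q\in\cQ_\rho$ with centre $x_Q$, set
 \[
  s_Q:=\max_Q|g|>0,\qquad M_Q:=\max\{|g(z)|\colon z\in\CC^d,\ |z-x_Q|\leq5\sqrt d\,\rho\}.
 \]
 By the sub-mean value property, $M_Q^2$ is at most $C\rho^{-2d}$ times the integral of $|g|^2$ over the complex ball $|z-x_Q|\leq b\rho$. These balls have bounded overlap, so Plancherel's theorem gives
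 \begin{equation}\label{eq:sumM}
  \sum_{Q\in\cQ_\rho}|Q|M_Q^2\leq C\rho^{-d}\int_{|y|\leq b\rho}\|g(\cdot+\ii y)\|^2\dd y\leq C\|\ee^{b\rho|D|}g\|^2.
 \end{equation}

 Let $Y\subset Q$ be measurable with $|Y|\geq\lambda|Q|>0$, and choose $x_0\in Q$ with $|g(x_0)|=s_Q$. Using polar coordinates around $x_0$, we find a unit vector $v$ for which
 \[
  J:=\{w\in[0,1]\colon x_0+\sqrt d\,\rho wv\in Y\}
 \]
 has measure at least $\lambda/C$. We apply \eqref{eq:kovlemma} to $\Phi(w)=g(x_0+\sqrt d\,\rho wv)/s_Q$, for which $M_\Phi\leq M_Q/s_Q$. With some $C_1=C_1(d)\geq1$, this yields
 \begin{equation}\label{eq:remez}
  s_Q\leq\Bigl(\frac{M_Q}{s_Q}\Bigr)^{C_1\ln(\ee/\lambda)}\sup_Y|g|.
 \end{equation}

 (a) Let $|S\cap Q|\geq\gamma|Q|$. The set $Y$ of points in $S\cap Q$ at which $|g|^2\leq2\|g\|_{S\cap Q}^2/(\gamma|Q|)$ has measure at least $\gamma|Q|/2$. Define $\vartheta$ by $1/\vartheta=1+C_1\ln(2\ee/\gamma)$, so that $(2/\gamma)^\vartheta\leq\ee$. Then \eqref{eq:remez} implies that
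 \[
  \|g\|_Q^2\leq|Q|s_Q^2\leq\ee\,\|g\|_{S\cap Q}^{2\vartheta}\bigl(|Q|M_Q^2\bigr)^{1-\vartheta}.
 \]
 Sum over the cubes of $Z$, and use H\"older's inequality and \eqref{eq:sumM}.

 (b) Since $g$ is not constant, we have $h:=C_1\ln(M_Q/s_Q)>0$. For $t>0$, inequality \eqref{eq:remez} shows that the set $Y=\{x\in Q\colon|g(x)|\leq\ee^{-t}s_Q\}$ has measure at most $\ee^{1-t/h}|Q|$. Integration in $t$ gives
 \[
  \frac1{|Q|}\int_Q\ln\frac{s_Q}{|g|}\leq\ee\,C_1\ln\frac{M_Q}{s_Q}.
 \]
 With $\vartheta_0:=1/(1+\ee\,C_1)$, we conclude that
 \[
  \|g\|_Q^2\leq|Q|s_Q^2\leq\Bigl(|Q|\exp\Bigl(\frac1{|Q|}\int_Q\ln|g|^2\Bigr)\Bigr)^{\vartheta_0}\bigl(|Q|M_Q^2\bigr)^{1-\vartheta_0}.
 \]
 Summing as in (a) completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ES19} M.~Egidi and A.~Seelmann, \emph{The reflection principle in the control problem of the heat equation}, arXiv:1902.08141.

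\bibitem{ES21} M.~Egidi and A.~Seelmann, \emph{An abstract Logvinenko--Sereda type theorem for spectral subspaces}, J. Math. Anal. Appl. \textbf{500} (2021), 125149.

\bibitem{EV18} M.~Egidi and I.~Veseli\'c, \emph{Sharp geometric condition for null-controllability of the heat equation on $\RR^d$ and consistent estimates on the control cost}, Arch. Math. \textbf{111} (2018), 85--99.

\bibitem{Gar07} J.~B. Garnett, \emph{Bounded Analytic Functions}, revised first edition, Springer, New York, 2007.

\bibitem{GMZ24} P.~Germain, I.~Moyano, and H.~Zhu, \emph{On the vanishing of eigenfunctions of the Laplacian on tori}, arXiv:2406.19925.

\bibitem{Heg98} G.~C. Hegerfeldt, \emph{Instantaneous spreading and Einstein causality in quantum theory}, Ann. Phys. (Leipzig) \textbf{7} (1998), 716--725.

\bibitem{Kov01} O.~Kovrijkine, \emph{Some results related to the Logvinenko--Sereda theorem}, Proc. Amer. Math. Soc. \textbf{129} (2001), 3037--3047.

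\bibitem{LL21} C.~Laurent and M.~L\'eautaud, \emph{Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller}, Anal. PDE \textbf{14} (2021), 355--423.

\bibitem{LY26} K.~Le~Balc'h and J.~Yu, \emph{Quantitative observability of the Schr\"odinger equation in the torus from open sets}, arXiv:2605.02480.

\bibitem{Mil04} L.~Miller, \emph{Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time}, J. Differential Equations \textbf{204} (2004), 202--226.

\bibitem{Mil10} L.~Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B \textbf{14} (2010), 1465--1485.

\bibitem{NTTV20} I.~Naki\'c, M.~T\"aufer, M.~Tautenhahn, and I.~Veseli\'c, \emph{Sharp estimates and homogenization of the control cost of the heat equation on large domains}, ESAIM Control Optim. Calc. Var. \textbf{26} (2020), Paper No.~54.

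\bibitem{Tau17} M.~T\"aufer, \emph{Laplace-eigenfunctions on the torus with high vanishing order}, arXiv:1710.09328.

\bibitem{WWZZ19} G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang, \emph{Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\RR^n$}, J. Math. Pures Appl. \textbf{126} (2019), 144--194.

\end{thebibliography}

\end{document}
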